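\documentclass[aps,prl,reprint,nofootinbib,floatfix]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\cN}{\mathcal N}
\newcommand{\cE}{\mathcal E}
\newcommand{\Elin}{\mathcal E^{\mathrm{lin}}}
\renewcommand\vec{\boldsymbol}

\begin{document}

\title{Entangling power of single-layer neural encoders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An encoder-decoder network with latent width $K$ and a polynomial decoder of degree $p$ has entangling power $\binom{K+p}{p}$, capped by the subsystem dimension, if its encoders are arbitrary lookup tables. We ask how much of this survives when each encoder is a single layer of $K$ neurons. For an activation with finitely many analytic pieces, we prove that the full value is attained for all $K$, all $p$ and all finite sets of configurations if and only if the activation is not algebraic. Thus tanh and GELU lose nothing, whereas ReLU fails on large sets when $K$ exceeds the input dimension and $p$ is large. On $n$ spins per side, even linear encoders come close. At $p=n$ they represent every state exactly when $K>n/2$. They also approximate every maximally entangled state with exponentially small infidelity when $K/n$ tends to a constant above $0.3$, which no encoder can do below $0.2938$.
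\end{abstract}

\maketitle

\paragraph*{\textbf{Introduction.}}
A variational wavefunction can describe a quantum state only if it can carry that state's entanglement. For tensor networks, the available entanglement is set by the bond dimension. For neural wavefunctions~\cite{Carleo} it depends on the architecture in a less transparent way, and both constructions and upper bounds have been studied~\cite{Deng,Levine,Paul}.

Wang, Paul and Fu~\cite{WPF} recently isolated the role of nonlinearity in an exactly solvable model. Two encoders send the configurations on the two sides of a cut into $\C^K$, and a polynomial of degree at most $p$ in each latent vector returns the amplitude. With $D$ configurations per side, they found that the entangling power, the exponential of the largest attainable entanglement entropy, is
\begin{equation}
\min\{\cN_p(K),D\},\qquad \cN_p(K)=\binom{K+p}{p}.
\label{eq:WPF}
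\end{equation}
For $n$ spins per side and $p=n$, every state can then be represented at width $0.2938\ldots n$, to leading order.

The encoders in this result are arbitrary. Each is a table of $KD$ numbers, which is exponentially long in the number of spins. The explicit encoder given in Ref.~\cite{WPF} for $p=n$ has width $n$. This leaves open how much of the entangling power is supplied by the tables, and how much is available to an actual layer of neurons.

Here we answer this question for encoders made of $K$ neurons, one for each latent variable. Among activations with finitely many analytic pieces, such a layer always attains Eq.~\eqref{eq:WPF} if and only if its activation is not algebraic (Theorem~\ref{thm:main}). We then remove the activation altogether (Theorem~\ref{thm:lin}). On $n$ spins, linear encoders cannot represent a state of full Schmidt rank at any width if $p<n$. At $p=n$ they represent every state at width $\lfloor n/2\rfloor+1$, and their threshold for approximating maximally entangled states lies asymptotically between $0.2938n$ and $0.3n$. We do not close this last gap.

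For $p=1$ the question reduces to classical interpolation, where every continuous nonpolynomial activation, including ReLU, suffices~\cite{Leshno,Pinkus}. For higher $p$, generic ranks are known when the latent vectors can be chosen freely~\cite{Damm,Madden,WPF}. The closest work on linear encoders is the theory of zonotopal algebras~\cite{PSS,AP,HR}, in which the relation $x_a^2=x_a$ for a bit is replaced by $x_a^2=0$. At $p=n$ it guarantees entangling power $\sum_{i\le K}\binom ni$, about $2^{0.88n}$ at $K=0.3n$, where we obtain $(1-o(1))2^n$. Deformations with $x_a^2\propto x_a$ were introduced for graphs in Ref.~\cite{KN}, which determined their total dimension. Our problem requires the dimension at a given degree.

\paragraph*{\textbf{Single-layer encoding.}}
Let the configurations of each side form a set $X\subset\R^n$ of $D$ points, such as $\{0,1\}^n$, a sector of fixed magnetization, or a grid of particle coordinates. We consider amplitudes
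\begin{equation}
f(x,y)=g\bigl(\vec\phi_A(x),\vec\phi_B(y)\bigr),
\end{equation}
where $g$ is a complex polynomial of total degree at most $p$ in each argument. A \emph{single-layer encoder} with activation $\sigma:\R\to\C$ has components
\begin{equation}
\phi_j(x)=\sigma\bigl((Wx+b)_j\bigr),\qquad j=1,\ldots,K,
\label{eq:layer}
\end{equation}
with $W\in\R^{K\times n}$ and $b\in\R^K$. It has $K(n+1)$ parameters.

For any encoder, define the space of functions on $X$
\begin{equation}
V_p(\vec\phi)=\{F\circ\vec\phi:\deg F\le p\}.
\end{equation}
Expanding $g$ in monomials shows that, for fixed encoders, the representable functions form exactly $V_p(\vec\phi_A)\otimes V_p(\vec\phi_B)$. The largest entropy in this space is the logarithm of the smaller of the two dimensions. The entangling power with activation $\sigma$ is therefore
\begin{equation}
\cE_p^\sigma(K)=\max_{W,b}\ \dim V_p(\vec\phi),
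\end{equation}
and all states are representable precisely when $\cE_p^\sigma(K)=D$.

The same quantity controls approximation. For any maximally entangled target, the best fidelity (squared overlap) $\mathcal F$ satisfies
\begin{equation}
2\,\cE_p^\sigma(K)/D-1\le\mathcal F\le\cE_p^\sigma(K)/D.
\label{eq:fid}
\end{equation}
The upper bound holds for every state of Schmidt rank at most $\cE_p^\sigma(K)$. For the lower bound, let $P$ project onto a space $V_p$ of maximal dimension. Evaluate $P\otimes P\ge P\otimes1+1\otimes P-1$ in the target, whose marginals are maximally mixed.

\paragraph*{\textbf{Maximally entangled example.}}
A first indication that tables are unnecessary comes from $n$ Bell pairs, for which $X=\{0,1\}^n$ and $f_{\rm Bell}(x,y)=\delta_{xy}/\sqrt D$. We use a standard random-coding argument~\cite{Hausladen}. Draw the entries of $W$ independently and uniformly from $\{0,\ldots,p\}$, put $\omega=e^{2\pi i/(p+1)}$ and $\cN=\cN_p(K)$, and take
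\begin{gather}
[\vec\phi_A(x)]_j=\omega^{(Wx)_j},\qquad
[\vec\phi_B(y)]_j=\omega^{-(Wy)_j},\nonumber\\
g(\vec u,\vec v)=\frac1{\cN\sqrt D}\sum_{|\alpha|\le p}\ \prod_{j=1}^K(u_jv_j)^{\alpha_j}.
\label{eq:bell}
\end{gather}
The diagonal amplitudes equal $1/\sqrt D$. If $x\ne y$, then $x-y$ has an entry $\pm1$, so $W(x-y)$ is uniform modulo $p+1$. The exponent vectors $\alpha$ are distinct modulo $p+1$, and orthogonality of characters gives $\mathbb E|f(x,y)|^2=1/(\cN D)$.

The error $f-f_{\rm Bell}$ is thus orthogonal to $f_{\rm Bell}$ and has mean squared norm $(D-1)/\cN$. By Jensen's inequality, the mean fidelity is at least
\begin{equation}
\frac{\cN}{\cN+D-1}.
\end{equation}
Let $K_p(M)$ be the least $K$ with $\cN_p(K)\ge M$. As long as $K\le p$, each added latent variable at least doubles $\cN$. At width $K=K_p(D)+j\le p$, the mean infidelity is therefore at most $2^{-j}$.

This construction is approximate, and it concerns one state and one activation. We now remove these three restrictions.

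\paragraph*{\textbf{Nonlinear encoders.}}
We call $\sigma$ \emph{piecewise analytic} if it is real analytic away from finitely many points. We call it \emph{algebraic} if $Q(s,\sigma(s))=0$ for some nonzero polynomial $Q$ and all real $s$, and \emph{transcendental} otherwise. Polynomials, ReLU, leaky ReLU and softsign are algebraic. The functions tanh, sigmoid, softplus, GELU, SiLU, ELU and $e^{is}$ are transcendental.

\begin{theorem}\label{thm:main}
Let $\sigma$ be piecewise analytic, and let $X\subset\R^n$ have $D$ points.

\emph{(a)} If $\sigma$ is transcendental, then for all $K$ and $p$,
\begin{equation}
\cE_p^\sigma(K)=\min\{\cN_p(K),D\}.
\label{eq:exact}
\end{equation}
For each $K$, one choice of $(W,b)$ attains this value for all $p$. If $\sigma$ is analytic on all of $\R$, almost every choice does.

\emph{(b)} If $\sigma$ is algebraic, with $Q$ of total degree $d$, then
\begin{equation}
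\cE_p^\sigma(K)\le(d+1)^{2K}\binom{n+dKp}{n}.
\label{eq:alg}
\end{equation}
Hence, for fixed $K>n$, Eq.~\eqref{eq:exact} fails for all sufficiently large $p$ and every $X$ with $D\ge\cN_p(K)$.
\end{theorem}

By part (a), the bounds $K_p(R)\le K_{\min}\le K_p(D)$ of Ref.~\cite{WPF} on the minimal width of a state of Schmidt rank $R$ remain valid for a single tanh layer. The upper bound is achieved by one encoder for all states, and states of full rank need exactly $K_p(D)$ neurons per side.

We first prove (a). The main step is Lemma~\ref{lem:indep}, proved in the Supplemental Material. It provides real numbers $a_j,\beta_j$ such that the functions
\begin{equation}
f_j(t)=\sigma(a_jt+\beta_j),\qquad j=1,\ldots,K,
\end{equation}
are analytic near $t=0$ and satisfy no polynomial relation. Their monomials are then linearly independent.

It remains to transfer this independence to $X$. Choose $c\in\R^n$ so that the numbers $\tau_x=c\cdot x$ are distinct. For small real $t$ and $\epsilon$, the encoder
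\begin{equation}
\phi_j(x)=f_j(t+\epsilon\tau_x)
\end{equation}
has the form \eqref{eq:layer}. Take distinct monomials $F_1,\ldots,F_r$ in the $f_j$, and $r$ configurations with values $\tau_1,\ldots,\tau_r$. Taylor expansion gives
\begin{multline}
\det\bigl[F_i(t+\epsilon\tau_l)\bigr]
=\epsilon^{\binom r2}\,
\frac{\prod_{l<l'}(\tau_{l'}-\tau_l)}{0!\,1!\cdots(r-1)!}\,\mathrm{Wr}(t)\\
+O\bigl(\epsilon^{\binom r2+1}\bigr),
\end{multline}
where $\mathrm{Wr}$ is the Wronskian of the $F_i$. The Wronskian of linearly independent analytic functions is not identically zero, so the determinant is a nonzero analytic function of $(t,\epsilon)$.

There are countably many such determinants, and each vanishes on a null set. For almost all small $(t,\epsilon)$, therefore, \emph{every} square submatrix of the table of monomials $[\vec\phi(x)^\alpha]_{x,\alpha}$ is invertible. This gives Eq.~\eqref{eq:exact} for all $p$ at once. If $\sigma$ is analytic on $\R$, the same minors are nonzero analytic functions of $(W,b)$, which proves the last assertion.

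We next prove (b). Write $Q(s,z)=\sum_{i\le q}Q_i(s)z^i$ with $Q_q\ne0$ and $1\le q\le d$, and put $s_j=(Wx+b)_j$. Partition $X$ by recording, for each $j$, whether $s_j$ is a root of $Q_q$ and, if so, which root. There are at most $(d+1)^K$ classes.

On a fixed class, the neurons sitting at a root are constant and may be ignored. For the others, $A_j=Q_q(s_j)$ never vanishes, and
\begin{equation}
A_j\phi_j^q=-\sum_{i<q}Q_i(s_j)\phi_j^i.
\end{equation}
By induction on $r$, the function $A_j^r\phi_j^r$ is a combination of $1,\phi_j,\ldots,\phi_j^{q-1}$ whose coefficients are polynomials in $x$ of degree at most $dr$. Multiplication by $\prod_jA_j^p$ thus embeds the restriction of $V_p$ to this class in a space of dimension at most $q^K\binom{n+dKp}{n}$. Summing over classes proves Eq.~\eqref{eq:alg}. At fixed $K$ and $n$ this bound is $O(p^n)$, whereas $\cN_p(K)\sim p^K/K!$. This completes the proof.

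The contrast is sharpest for a single coordinate, $X\subset\R$. A polynomial in $K$ ReLU neurons is then a continuous spline with at most $K$ breakpoints, so
\begin{equation}
\cE_p^{\rm ReLU}(K)\le(K+1)p+1.
\end{equation}
On a large enough set and with $p=K$, the entropy is $O(\log K)$ for ReLU and $(2-o(1))K$ bits for tanh.

\paragraph*{\textbf{Linear encoders.}}
The obstruction \eqref{eq:alg} does not apply to $n$ spins encoded into $K<n$ variables. To treat that case, we take $X=\{0,1\}^n$ and $\sigma(s)=s$, and write $\Elin_p(K)$ for the entangling power.

Lower bounds on $\Elin_p$ hold for every activation with a nonzero derivative at some point $s_0$, including ReLU. Indeed, $V_p$ is unchanged by shifting and rescaling the latent variables, $[\sigma(s_0+\epsilon s)-\sigma(s_0)]/\epsilon$ tends to $\sigma'(s_0)s$, and a nonzero minor stays nonzero under small perturbations.

Our bound involves the codeword lengths of the Golomb code~\cite{Golomb}. For an integer $m$ with $2^k\le m<2^{k+1}$, these are
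\begin{equation}
\ell_m(r)=k+3+\Bigl\lfloor\frac{r-2^{k+1}}m\Bigr\rfloor,\qquad r=0,1,\ldots,
\label{eq:golomb}
\end{equation}
and they satisfy $\sum_r2^{-\ell_m(r)}=1$.

\begin{theorem}\label{thm:lin}
Let $X=\{0,1\}^n$ with $n\ge2$, and let $K,p\ge1$.

\emph{(a)} The entangling power obeys
\begin{equation}
\Elin_p(K)\le\mathcal B\equiv\min\Bigl\{\cN_p(K),\sum_{i\le p}\binom ni\Bigr\},
\end{equation}
and it equals $\cN_p(K)$ if $K+p\le n$.

\emph{(b)} If $p\ge n$ and $K>n/2$, then $\Elin_p(K)=2^n$.

\emph{(c)} Let $m_1,\ldots,m_K$ be positive integers with maximum $\bar m$, and let $r_1,\ldots,r_K$ be independent with $\Pr[r_j=r]=2^{-\ell_{m_j}(r)}$. Then
\begin{equation}
\frac{\Elin_p(K)}{2^n}\ge
\Pr\Bigl[\sum_j\ell_{m_j}(r_j)\ge n,\ \sum_jr_j\le p-2\bar m\Bigr].
\label{eq:code}
\end{equation}

\emph{(d)} If $K\le n/(8\ln n)$, then
\begin{equation}
\frac1{\Elin_p(K)}\le\frac1{2^n}+\frac{4e^{3K^2/n}}{\cN_p(K-1)}.
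\label{eq:narrow}
\end{equation}
\end{theorem}

Part (a) is essentially known and is included for comparison. Its upper bound holds because a polynomial of degree $p$ in $Wx+b$ is a multilinear polynomial of degree at most $p$ in the bits (compare Ref.~\cite{Walsh}). Its equality case follows from Ref.~\cite{PSS} and is recovered below. Part (d) is proved in the Supplemental Material.

For the other parts, we adjoin one integer coordinate to the cube. On $\{0,\ldots,L-1\}\times\{0,1\}^n$, consider the encoders
\begin{equation}
\vec\phi(i,x)=i\vec w_0+\sum_{a=1}^nx_a\vec w_a,\qquad \vec w_0,\ldots,\vec w_n\in\R^K.
\end{equation}
A bias would not change $V_p$. Let $H(L,n,K,p)$ be the maximum of $\dim V_p(\vec\phi)$, with $H=0$ for $p<0$, and let $\eta=H/(L2^n)\in[0,1]$. The maximum is attained outside a proper algebraic set of weights, and $\Elin_p(K)=H(1,n,K,p)$.

The first of two inequalities \emph{merges} a spin into the integer coordinate:
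\begin{equation}
\eta(L,n,K,p)\ge\eta(2L,n-1,K,p),\qquad n\ge1.
\label{eq:merge}
\end{equation}
To see it, choose $\vec w_n=L\vec w_0$. Then $i+Lx_n$ runs once through $0,\ldots,2L-1$.

The second takes a \emph{difference}. For $L\ge2$ and $K\ge1$,
\begin{multline}
\eta(L,n,K,p)\ge\frac1L\,\eta(1,n,K-1,p)\\
+\frac{L-1}L\,\eta(L-1,n,K,p-1).
\label{eq:diff}
\end{multline}
The maximum $H(L-1,n,K,p-1)$ is attained with $\vec w_0\ne0$. After a change of basis, it is attained with $\vec w_0=\vec e_K$ and generic $\vec w_1,\ldots,\vec w_n$. The first $K-1$ coordinates of generic weights also attain $H(1,n,K-1,p)$. Fix weights with both properties.

The map $F(\vec u)\mapsto F(\vec u+\vec e_K)-F(\vec u)$ sends the polynomials of degree at most $p$ onto those of degree at most $p-1$. Hence the map $h(i,x)\mapsto h(i+1,x)-h(i,x)$ on $V_p(\vec\phi)$ has rank $H(L-1,n,K,p-1)$. Its kernel contains the polynomials in $\phi_1,\ldots,\phi_{K-1}$ of degree at most $p$, which span $H(1,n,K-1,p)$ dimensions. Adding the two and dividing by $L2^n$ proves Eq.~\eqref{eq:diff}.

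One merge followed by one difference gives
\begin{multline}
H(1,n,K,p)\ge H(1,n-1,K-1,p)\\+H(1,n-1,K,p-1).
\label{eq:pascal}
\end{multline}
Since $H=1$ when $K=0$ or $p=0$, Pascal's rule yields the equality in (a). Equation~\eqref{eq:pascal} is the deletion-contraction step of Refs.~\cite{PSS,AP,HR}. The improvement comes from interleaving differences with further merges.

To prove (b), we show by induction on $n$ that $\eta(1,n,K,p)=1$ in two cases:
\begin{align*}
\text{(A)}\quad&p\ge n\ \text{ and }\ n\le2K-1,\\
\text{(B)}\quad&p\ge n+1\ \text{ and }\ n\le2K.
\end{align*}
Both are clear for $n\le1$. In case (A), the two terms in Eq.~\eqref{eq:pascal} are of types (B) and (A). In case (B), merge twice to reach $L=4$, and then take three differences. This produces $(1,n-2,K-1,p-i)$ for $i=0,1,2$, which are of type (B), and $(1,n-2,K,p-3)$, which is of type (A).

To prove (c), we read Eqs.~\eqref{eq:merge} and \eqref{eq:diff} as the steps of a random process along which the mean of $\eta$ cannot increase. The process has $K$ rounds, each starting from $L=1$. Round $j$ repeats the following rule.
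\begin{itemize}
\item If $L\le m_j$, merge a spin.
\item If $L>m_j$, then with probability $1/L$ spend one latent variable and end the round. Otherwise lower both $L$ and the available degree by one.
\end{itemize}
Throughout, $L\le2\bar m$.

Suppose first that the supply of spins is unlimited. A state of a round with length $L$, reached after $\ell$ merges, is visited with probability $L2^{-\ell}$, since both steps preserve this formula. The round therefore ends at any given difference step with probability $2^{-\ell}$. For $2^k\le m_j<2^{k+1}$, the first $2^{k+1}-m_j$ difference steps occur after $k+1$ merges, and each further merge is followed by $m_j$ of them. Hence the round spends $r$ units of degree and $\ell_{m_j}(r)$ spins with probability $2^{-\ell_{m_j}(r)}$. Different rounds are independent.

Now stop at the $n$th merge, or at the end of round $K$ if that comes first. This takes a bounded number of steps. On the event in Eq.~\eqref{eq:code}, we stop with no spins left, at least one latent variable, and degree at least $2\bar m\ge L$. There $\eta=1$, by interpolation in one variable. Since $\eta\ge0$ in all other outcomes, Eq.~\eqref{eq:code} follows.

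When $K$ and $p$ are proportional to $n$, the sums in Eq.~\eqref{eq:code} concentrate. Optimizing the $m_j$, as in Corollary~\ref{cor:rate} of the Supplemental Material, gives
\begin{equation}
\log_2\mathcal B-\frac K8-o(n)\le\log_2\Elin_p(K)\le\log_2\mathcal B.
\label{eq:eighth}
\end{equation}
Thus the entropy is determined to within one eighth of a bit per latent variable. The appearance of Golomb codes has a simple interpretation. The exponents of a typical monomial are approximately geometric, and these codes are the optimal prefix codes for a geometric variable~\cite{GV}.

For example, a round with $m=2$ spends on average $3$ spins and $5/2$ units of degree. A round with $m=3$ spends $7/2$ and $15/4$. Mixing them in the ratio $1:2$ makes both averages $10/3$. At $p=n$ and $K/n\to\kappa$, the best fidelity with any maximally entangled state is consequently
\begin{equation}
\mathcal F=
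\begin{cases}
1-e^{-\Omega(n)},&\kappa>0.3,\ \text{linear encoders},\\[3pt]
e^{-\Omega(n)},&\kappa<0.2938,\ \text{any encoders}.
\end{cases}
\label{eq:window}
\end{equation}
At small width the loss is smaller still. By Eq.~\eqref{eq:narrow}, for $K\le n/(8\ln n)$ it is at most one latent variable and $O(1+K^2/n)$ bits.

\paragraph*{\textbf{Neural-network implementation.}}
Our theorems reduce each encoder from $KD$ parameters to $K(n+1)$. As in Ref.~\cite{WPF}, the decoder of a general state may still have exponentially many coefficients, and we make no claim about the conditioning of the exact representations.

For Bell pairs, the entire network \eqref{eq:bell} is small. Let $h_{j,r}$ be the sum of all monomials of degree at most $r$ in $u_1v_1,\ldots,u_jv_j$. Then
\begin{equation}
h_{j,r}=h_{j-1,r}+u_jv_j\,h_{j,r-1},\qquad h_{0,r}=h_{j,0}=1,
\end{equation}
and $g$ is proportional to $h_{K,p}$. The decoder thus takes $O(Kp)$ multiplications, each realized by two quadratic units. At $p=n$, a network of size $O(n^2)$ reaches any fixed fidelity below one at width $K_p(D)+O(1)$. Its encoder weights are specified by integers of $O(\log n)$ bits.

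In conclusion, one layer of neurons with a transcendental, piecewise analytic activation has exactly the entangling power of an arbitrary encoder of the same width, so no deeper encoder can increase it. Algebraic activations fall short on large sets of low-dimensional inputs at high degree. On spins at $p=n$, it remains open whether linear or ReLU encoders reach the constant $0.2938\ldots$; we have proved $0.3$ for approximating maximally entangled states and $1/2$ for representing all states exactly.

\clearpage
\onecolumngrid
\begin{center}
{\large\bf Supplemental Material:\\[2mm]
Entangling power of single-layer neural encoders}
\end{center}

We supply three proofs deferred from the main text: the algebraic independence used in Theorem~\ref{thm:main}(a), the small-width bound of Theorem~\ref{thm:lin}(d), and the asymptotic estimates \eqref{eq:eighth} and \eqref{eq:window}.

The first uses two classical facts. The \emph{Wronskian criterion} states that finitely many elements of a differential field have zero Wronskian if and only if they are linearly dependent over its field of constants~\cite{Kaplansky}. \emph{Hurwitz's theorem} states that a holomorphic function on a bidisc, which is rational in each variable for every fixed value of the other, is a rational function of both variables~\cite{BM}.

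\begin{lemma}[Algebraic independence of neurons]\label{lem:indep}
Let $\sigma$ be piecewise analytic and transcendental. For every $K$ there are real numbers $a_j,\beta_j$ such that the functions $f_j(t)=\sigma(a_jt+\beta_j)$ are analytic near $0$ and the germs $t,f_1,\ldots,f_K$ are algebraically independent over $\C$.
\end{lemma}

\begin{proof}
Some analytic piece of $\sigma$ satisfies no polynomial equation. Otherwise the product of the equations of the pieces, with a factor $s-s_i$ for each exceptional point $s_i$, would make $\sigma$ algebraic. Fix a point $s_*$ inside that piece and extend $\sigma$ holomorphically to a disc about $s_*$. By the identity theorem, this extension satisfies no polynomial equation on any open subset of the disc.

Suppose that $t,f_1,\ldots,f_k$ are algebraically independent, where $k\ge0$, and write $\vec f=(f_1,\ldots,f_k)$. We show that one more neuron can be added. Work on a small complex polydisc about $(t,a,\beta)=(0,0,s_*)$ on which $\vec f(t)$ and
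\begin{equation}
z(t,a,\beta)=\sigma(at+\beta)
\end{equation}
are holomorphic. Let $\mathrm{Wr}_d(t,a,\beta)$ be the Wronskian, with respect to $t$, of all monomials of degree at most $d$ in $t,\vec f,z$. If no $\mathrm{Wr}_d$ vanishes identically, then almost every real point of the polydisc is a zero of none of them. The corresponding $(a,\beta)$ gives the next neuron. Assume therefore that some $\mathrm{Wr}_d$ vanishes identically. We derive a contradiction in three steps.

\emph{Step 1: an invariant equation.} In the field of meromorphic functions on the polydisc, the constants of $\partial_t$ form the field $\mathcal K$ of meromorphic functions of $(a,\beta)$. By the Wronskian criterion, $t,\vec f,z$ satisfy a nontrivial polynomial relation over $\mathcal K$. The elements $t,\vec f$ satisfy none, since fixing a generic $(a,\beta)$ would give a relation over $\C$. Hence $z$ is algebraic over $\mathcal L=\mathcal K(t,\vec f)$. Let
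\begin{equation}
z^q+\sum_{i<q}R_i\bigl(t,\vec f(t);a,\beta\bigr)\,z^i=0
\label{eq:minimal}
\end{equation}
be its minimal equation, where the $R_i(t,\vec y;a,\beta)$ are rational in $(t,\vec y)$ with coefficients in $\mathcal K$.

The derivation $\mathcal D=\partial_a-t\,\partial_\beta$ annihilates $t$, $\vec f$ and $z$, and it maps $\mathcal L$ into itself. Applying it to Eq.~\eqref{eq:minimal} gives an equation for $z$ over $\mathcal L$ of degree less than $q$, so all its coefficients vanish. Since $t,\vec f$ are algebraically independent over $\mathcal K$, we conclude that
\begin{equation}
(\partial_a-t\,\partial_\beta)R_i(t,\vec y;a,\beta)=0
\label{eq:transport}
\end{equation}
with $t$ and $\vec y$ regarded as independent variables.

\emph{Step 2: freezing the earlier neurons.} Choose a point $(t_0,a_0,\beta_0)$ at which all coefficients in the numerators and denominators of the $R_i$ are holomorphic, and at which the denominators are nonzero for $\vec y=\vec f(t_0)$. A generic point has these properties. Define
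\begin{equation}
\widetilde R_i(t,a,\beta)=R_i\bigl(t,\vec f(t_0);a,\beta\bigr).
\end{equation}
This function is holomorphic near $(t_0,a_0,\beta_0)$, is rational in $t$, and is annihilated by $\mathcal D$ because of Eq.~\eqref{eq:transport}. In the coordinates $(t,a,s)$ with $s=at+\beta$, the derivation $\mathcal D$ is $\partial_a$. Therefore
\begin{equation}
\widetilde R_i(t,a,\beta)=\rho_i(t,at+\beta)
\end{equation}
for a function $\rho_i$ that is holomorphic near $(t_0,s_0)$, where $s_0=a_0t_0+\beta_0$.

\emph{Step 3: rationality.} The function $\rho_i$ is rational along every line $s=at+\beta$ with $(a,\beta)$ near $(a_0,\beta_0)$. Fix a second slope $a'\ne a_0$ close to $a_0$. On a small bidisc in the coordinates $s-a_0t$ and $s-a't$, the function $\rho_i$ is rational in each coordinate separately. By Hurwitz's theorem it is rational in $(t,s)$.

Because $\rho_i$ is holomorphic near $(t_0,s_0)$, its reduced denominator is not divisible by $t-t_0$. Thus $\rho_i(t_0,s)$ is a rational function of $s$. Setting $t=t_0$ in Eq.~\eqref{eq:minimal} gives
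\begin{equation}
\sigma(s)^q+\sum_{i<q}\rho_i(t_0,s)\,\sigma(s)^i=0
\end{equation}
near $s_0$. Clearing denominators yields a nonzero polynomial equation for $\sigma$, which is the desired contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lin}(d)]
The minors that determine $\dim V_p$ are polynomials in the weights, so allowing complex weights does not change the maximum. Put
\begin{equation}
\vec s_x=\frac{\bigl(1,(-1)^{x_1},\ldots,(-1)^{x_n}\bigr)}{\sqrt{n+1}},\qquad \vec u_x=G\vec s_x,
\end{equation}
where $G$ is a $K\times(n+1)$ matrix of independent standard complex Gaussians. The map $x\mapsto\vec u_x$ is affine in the bits. With $\hat u_x=\vec u_x/\|\vec u_x\|$, define the density matrix
\begin{equation}
\varrho=2^{-n}\sum_x\bigl(|\hat u_x\rangle\langle\hat u_x|\bigr)^{\otimes p}.
\end{equation}
Its rank is the dimension spanned on the cube by the homogeneous polynomials of degree $p$ in $\vec u_x$. Hence $\Elin_p(K)\ge\operatorname{rank}\varrho\ge1/\operatorname{tr}\varrho^2$, and it suffices to bound $\mathbb E\operatorname{tr}\varrho^2$.

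Let $x\ne x'$ and $\mu=\vec s_x\cdot\vec s_{x'}$, so that $|\mu|\le(n-1)/(n+1)$. The $K$ coordinate pairs $\zeta\in\C^2$ of $(\vec u_x,\vec u_{x'})$ are independent, and each has covariance eigenvalues $1\pm\mu$. The density of one pair is at most
\begin{equation}
\frac{e^{-\|\zeta\|^2/(1+|\mu|)}}{\pi^2(1-\mu^2)}
=T(\mu)\,\frac{e^{-\|\zeta\|^2/(1+|\mu|)}}{\pi^2(1+|\mu|)^2},
\qquad T(\mu)=\frac{1+|\mu|}{1-|\mu|}.
\end{equation}
The factor multiplying $T(\mu)$ is the density of two independent Gaussians. For independent uniform unit vectors in $\C^K$, the mean of $|\langle\hat u|\hat u'\rangle|^{2p}$ is $1/\cN_p(K-1)$. It follows that
\begin{equation}
\mathbb E\operatorname{tr}\varrho^2\le2^{-n}
+\frac{\mathbb E_{x,x'}\bigl[T(\mu)^K\,\mathbf 1_{x\ne x'}\bigr]}{\cN_p(K-1)}.
\end{equation}

For uniform $x,x'$, the variable $|\mu|$ is distributed as the absolute value of the mean of $n+1$ independent signs. If $|\mu|\le1/2$, convexity gives $\ln T(\mu)\le2|\mu|\ln3\le2.2|\mu|$. These pairs contribute at most $\mathbb E\,e^{2.2K|\mu|}\le2e^{3K^2/n}$. The remaining pairs have probability at most $2e^{-n/8}$ by Hoeffding's inequality, and they satisfy $T(\mu)^K\le n^K\le e^{n/8}$. They contribute at most $2$. The total is at most $4e^{3K^2/n}$, which proves Eq.~\eqref{eq:narrow}.
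\end{proof}

\begin{corollary}[Proportional width and degree]\label{cor:rate}
Let $X=\{0,1\}^n$, $K/n\to\kappa$ and $p/n\to\gamma$, with $\kappa,\gamma\in(0,\infty)$. Then Eq.~\eqref{eq:eighth} holds, and the term $K/8$ can be omitted if $\gamma\le1/2$ or $\kappa\ge1/2$. If $p=n$ and $\kappa>3/10$, then $\Elin_p(K)\ge(1-e^{-\Omega(n)})2^n$.
\end{corollary}

\begin{proof}
The entangling power is nondecreasing in $K$, $p$ and $n$. Suppose first that $\gamma\le1/2$ or $\kappa\ge1/2$. Put $p'=\min\{p,\lfloor n/2\rfloor\}$ and $K'=\min\{K,n-p'\}$. Theorem~\ref{thm:lin}(a) and Stirling's formula give
\begin{equation}
\Elin_p(K)\ge\cN_{p'}(K')=\min\Bigl\{\cN_{p'}(K),\binom n{p'}\Bigr\}\ge2^{-o(n)}\mathcal B.
\end{equation}

In the remaining case, $\nu=\gamma/\kappa>1$. We compute the means $\lambda_m$ of $\ell_m(r)$ and $\nu_m$ of $r$ under the law $2^{-\ell_m(r)}$. Write $m=2^{k+1}\theta$ with $1/2\le\theta<1$. The first $2^{k+1}-m$ values of $r$ have length $k+1$ and total probability $1-\theta$. For $i\ge1$, the $i$th following block of $m$ values has length $k+1+i$ and total probability $\theta2^{-i}$. Summing gives
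\begin{equation}
\lambda_m=k+1+2\theta,\qquad \nu_m+\tfrac12=2^k(1+2\theta^2).
\label{eq:means}
\end{equation}
The $\nu_m$ increase from $\nu_1=1$ to infinity. Let $\Lambda$ be the piecewise linear function with $\Lambda(\nu_m)=\lambda_m$.

Fix $\nu'\in[1,\nu)$. By using two consecutive values of $m$ in suitable proportions, we can arrange that
\begin{equation}
\mathbb E\sum_jr_j=K\nu'+O(1),\qquad \mathbb E\sum_j\ell_{m_j}(r_j)=K\Lambda(\nu')+O(1).
\end{equation}
Both sums have independent terms with exponential tails, so deviations proportional to $n$ have probability $e^{-\Omega(n)}$. Apply Eq.~\eqref{eq:code} to $n'\le n$ of the spins, where $\limsup n'/n<\kappa\Lambda(\nu')$. This gives
\begin{equation}
\Elin_p(K)\ge\bigl(1-e^{-\Omega(n)}\bigr)2^{n'}.
\label{eq:nprime}
\end{equation}
Letting $\nu'\uparrow\nu$, we obtain $\log_2\Elin_p(K)\ge\min\{n,K\Lambda(\nu)\}-o(n)$.

On the other hand, $\mathcal B\le2^n$. The arithmetic-geometric mean inequality and $K!\ge(K/e)^K$ also give
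\begin{equation}
\log_2\mathcal B\le\log_2\frac{(p+1)\cdots(p+K)}{K!}
\le K\log_2\bigl[e\bigl(\nu+\tfrac12\bigr)\bigr]+o(n).
\end{equation}
It remains to show that $\log_2[e(\nu+\frac12)]-\Lambda(\nu)<1/8$ for all $\nu\ge1$.

At a node $\nu_m$, Eq.~\eqref{eq:means} makes this difference $\log_2[e(1+2\theta^2)]-1-2\theta$. This expression equals $0.0276\ldots$ at both $\theta=1/2$ and $\theta=1$. Its two critical points are $\theta=\bigl(1\pm\sqrt{1-2\ln^22}\,\bigr)/(2\ln2)$, and the larger critical value is $0.0325\ldots$. So the difference is below $0.033$ at every node.

Between consecutive nodes, $\nu+\frac12$ grows by a factor of at most two, because $m+1\le2m$ and $\nu_{2m}+\frac12=2(\nu_m+\frac12)$. On such an interval, $\log_2$ exceeds its chord by at most $\max_{0\le s\le1}[\log_2(1+s)-s]<0.087$. Since $0.033+0.087<1/8$, Eq.~\eqref{eq:eighth} follows.

Finally, let $p=n$. The nodes $(\nu_2,\lambda_2)=(5/2,3)$ and $(\nu_3,\lambda_3)=(15/4,7/2)$ give $\Lambda(\nu)=2+2\nu/5$ between them. For $3/10<\kappa\le2/5$ we thus have
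\begin{equation}
\kappa\Lambda(1/\kappa)=2\kappa+\tfrac25>1.
\end{equation}
Equation~\eqref{eq:nprime} then applies with $n'=n$ and $\nu'$ close to $1/\kappa$. Larger $\kappa$ follow by monotonicity.
\end{proof}

The first line of Eq.~\eqref{eq:window} follows from Corollary~\ref{cor:rate} and Eq.~\eqref{eq:fid}. For the second line, any encoders give fidelity at most $\cN_n(K)/2^n$. This is exponentially small whenever $(1+\kappa)\log_2(1+\kappa)-\kappa\log_2\kappa<1$, that is, whenever $\kappa$ lies below the constant $0.293815\ldots$ of Ref.~\cite{WPF}.

\end{document}
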